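# A Short Proof of the Exact Tolerance Limits for 0-1 Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A tolerance interval records how far one coefficient of an optimization problem may move before a given optimal solution ceases to be optimal. For the 0-1 knapsack problem with $n$ items, capacity $c$ and positive integer data, Pisinger and Saidi characterized the exact intervals of all profits and weights, and computed them in total time $O(nc\log n)$. We give a simpler proof of this result. As in their work, one coefficient is changed at a time and takes nonnegative integer values. All cases of the characterization follow from one identity, without reference to an algorithm and without their assumption that the optimal solution has least weight. The limits are then read from two ordinary dynamic programming tables. This also lowers the running time to $O(nc)$, or amortized $O(c)$ per item, using $O(nc)$ memory.

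**Keywords:** Knapsack Problem; Tolerance Analysis; Post-optimal Analysis; Dynamic Programming

## 1 Introduction

The profits and weights of a knapsack instance are often estimates. It is then useful to know, for each of them, the full range of values over which a computed solution stays optimal.

Hifi, Mhalla and Sadfi [5] gave algorithms for this task, but some of their limits are only approximate. Pisinger and Saidi [8] determined all limits exactly. Their main result consists of a characterization of the limits (Theorems 1–4 and Algorithm 1 in [8]) and a method for computing them in amortized time $O(c\log n)$ per item (Section 5.1 in [8]). They treat profits and weights in separate proofs, each following the choices made when a dynamic programming table is backtracked. The running time is obtained by sharing partial tables along a binary tree of item orderings.

The aim of this paper is to prove both parts with less machinery. Two observations make this possible.

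- A solution is optimal precisely when it is feasible and attains the optimal value. Hence there is no need to follow a backtracking procedure or to control its ties, and one comparison of values covers both profits and weights.
- The tree in [8] finds the optimum without item $k$ for every capacity, whereas the limits depend on only two of these values and one threshold. These three numbers can be read from the usual table and the same table built in reverse item order.

Table 1 compares the two proofs.

**Table 1:** Exact tolerance analysis for integer data. Times are for all items together.

| | Pisinger and Saidi [8] | This paper |
|---|---|---|
| Optimal solution considered | of least weight | arbitrary |
| Characterization | two backtracking arguments | one identity |
| Item orderings | $n$, shared in a binary tree | two |
| Running time | $O(nc\log n)$ | $O(nc)$ |

The tools are known. Expressing an objective tolerance as a difference of two optimal values is standard; see Goldengorin et al. [2]. Forward and backward passes were used by Trick [11] and Sellmann [10] to filter knapsack constraints, and by Hadžić and Hooker [4] for post-optimal analysis on decision diagrams. Closest to our use, Kothari et al. [7] combine a forward and a backward table to remove each bidder in turn from a knapsack-type auction. The same device is folklore in programming contests, so the $O(nc)$ bound for the profit limits alone should not be regarded as new. Our threshold search is the two-list scan of Horowitz and Sahni [6], also known as saddleback search [3]. The contribution here is the short proof of the whole result, weight limits included.

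Section 2 introduces the two tables, and Section 3 defines the tolerance limits. The characterization is proved in Section 4 and the running time in Section 5. Appendix A contains an example. No cited result is used in the proofs. The approximate limits also studied in [8] are not considered.

## 2 The 0-1 Knapsack Problem

Given positive integer profits $p_i$, weights $w_i$ and capacity $c$, the problem is

$$
\text{(KP)}\qquad \max\Big\{\sum_{i=1}^n p_ix_i \;\Big|\; \sum_{i=1}^n w_ix_i\le c,\ x\in\{0,1\}^n\Big\}.
$$

For an integer $d\le c$, consider the largest profit of a set of items of total weight at most $d$. We denote it by

- $F_j(d)$ if only the items $1,\dots,j$ may be used,
- $G_j(d)$ if only the items $j,\dots,n$ may be used,
- $h_k(d)$ if all items except $k$ may be used.

These functions are nondecreasing in $d$, and equal $-\infty$ for $d<0$. Starting from $F_0(d)=G_{n+1}(d)=0$ for $0\le d\le c$, the choice between omitting and packing item $j$ gives Bellman's recursion [1] in each direction:

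$$
\begin{aligned}
F_j(d)&=\max\{F_{j-1}(d),\ F_{j-1}(d-w_j)+p_j\},\\
G_j(d)&=\max\{G_{j+1}(d),\ G_{j+1}(d-w_j)+p_j\}.
\end{aligned}\tag{1}
$$

A set avoiding item $k$ has weight at most $d$ if and only if, for some $a\in\{0,\dots,d\}$, its items before $k$ weigh at most $a$ and its items after $k$ weigh at most $d-a$. Therefore

$$
h_k(d)=\max_{0\le a\le d}\{F_{k-1}(a)+G_{k+1}(d-a)\},\tag{2}
$$

where an empty maximum is $-\infty$. As in [8], additions and comparisons take unit time.

## 3 Tolerance Analysis

Let $x^*$ be any optimal solution of KP, with value $z^*$ and residual capacity $r=c-\sum_i w_ix_i^*$. Let $\mathrm{KP}_k(p',w')$ be the instance in which item $k$ has profit $p'$ and weight $w'$, both nonnegative integers, while all other data are unchanged.

The *profit tolerance interval* $[\alpha_{p_k},\beta_{p_k}]$ consists of the values $p'$ for which $x^*$ is optimal for $\mathrm{KP}_k(p',w_k)$. The *weight tolerance interval* $[\alpha_{w_k},\beta_{w_k}]$ consists of the values $w'$ for which $x^*$ is optimal for $\mathrm{KP}_k(p_k,w')$. Optimality includes feasibility but does not require uniqueness. Theorem 1 shows that these sets are indeed intervals.

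## 4 Exact Tolerance Analysis

Fix an item $k$ and write $h=h_k$. Following [8], put

$$
P=h(c)-h(c-w_k),\qquad W=\max\{d\le c \mid h(d)\le z^*-p_k\}.\tag{3}
$$

We have $P\ge0$ and $-1\le W\le c$. Items with $w_k>c$ are allowed and have $P=+\infty$. Since $h$ is nondecreasing, every integer $w'\ge0$ satisfies

$$
h(c-w')\le z^*-p_k\iff w'\ge c-W.\tag{4}
$$

**Theorem 1** *For any optimal solution $x^*$ of KP and any item $k$, the nonnegative integers $p'$ and $w'$ that keep $x^*$ optimal are exactly the following.*

| | in $\mathrm{KP}_k(p',w_k)$ | in $\mathrm{KP}_k(p_k,w')$ |
|---|---|---|
| i) $x_k^*=1$ | $p'\ge P$ | $c-W\le w'\le w_k+r$ |
| ii) $x_k^*=0$ | $p'\le P$ | $c-W\le w'$ |

**Comment:** This contains Theorems 1 and 2 of [8]. There $r$ is the largest residual capacity of an optimal solution, which equals our $r$ under their least-weight assumption. Their additional condition $p'\ge1$ only restricts the admissible profits; the proof below does not use the sign of $p'$.

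**Proof:** A solution either omits or packs item $k$, so the optimal value of $\mathrm{KP}_k(p',w')$ is

$$
\max\{h(c),\ p'+h(c-w')\}.\tag{5}
$$

Thus $x^*$ is optimal if and only if it is feasible and its profit is at least both terms. For the original data, $x^*$ attains the term corresponding to its own choice of $x_k$.

i) Here $z^*=p_k+h(c-w_k)$. After the change, $x^*$ is feasible exactly when $w'\le w_k+r$, and its profit is $p'+h(c-w_k)=p'+z^*-p_k$. This is at least the first term of (5) exactly when $p'\ge P$. By (4), it is at least the second exactly when $w'\ge c-W$. Each condition involves only one of the two coefficients, and holds when that coefficient keeps its original value, since $x^*$ is optimal for KP.

ii) Here $z^*=h(c)$, and $x^*$ stays feasible with profit $z^*$. The only condition is therefore $p'+h(c-w')\le z^*$. For $w'=w_k$ it reads $p'\le P$. For $p'=p_k$ it reads $w'\ge c-W$, by (4). ∎

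### 4.1 Each Limit from a Single Subproblem

Theorems 3 and 4 of [8] express $P$ and $W$ through one optimization problem each. Let $y_k$ be the least weight of a set that avoids $k$ and has profit at least $z^*-p_k+1$, with $y_k=+\infty$ if no such set exists.

**Corollary 1** *If $x_k^*=1$ then $P=h(c)-z^*+p_k$, and if $x_k^*=0$ then $P=z^*-h(c-w_k)$. In both cases $W=\min\{c,\ y_k-1\}$.*

**Comment:** The minimum with $c$ corresponds to the rule in Algorithm 1 of [8] that replaces a negative lower weight limit by zero.

**Proof:** For $P$, insert the first equation of case i) or ii) above into (3). For $W$, integrality of the profits gives $h(d)\le z^*-p_k$ if and only if $d<y_k$. ∎

## 5 Faster Tolerance Analysis

It remains to compute $P$ and $W$ for every item. Equation (2) gives $P$ directly, and a single scan gives $W$.

**Algorithm 1** Compute $z^*$ and $r$ from $x^*$, and fill the tables $F$ and $G$ by (1). Then, for $k=1,\dots,n$:

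1. Evaluate $h_k(c)$ and $h_k(c-w_k)$ by (2), and let $P$ be their difference.
2. Set $a:=0$ and $d:=c$. While $a\le d$, do the following: if $F_{k-1}(a)+G_{k+1}(d-a)>z^*-p_k$, decrease $d$ by one; otherwise increase $a$ by one.
3. Report the intervals of Theorem 1, using the final value of $d$ as $W$.

**Theorem 2** *Given an instance of KP with positive integer data and any optimal solution, Algorithm 1 finds the exact profit and weight tolerance intervals of all items in $O(nc)$ time and memory.*

**Proof:** Put $t=z^*-p_k$. Each iteration of Step 2 lowers $d-a$ by one. The loop therefore ends after $c+1$ iterations, with $d=D$ and $a=D+1$ for some $D\ge-1$.

Each value $d$ with $D<d\le c$ was left because a term of (2) exceeded $t$. Hence $h_k(d)>t$ for these $d$.

Each value $a$ with $0\le a\le D$ was left at a moment when $d\ge D$ and $F_{k-1}(a)+G_{k+1}(d-a)\le t$. As $G_{k+1}$ is nondecreasing, also $F_{k-1}(a)+G_{k+1}(D-a)\le t$. Hence $h_k(D)\le t$ by (2).

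Together these show that $D=W$, so the output is correct by Theorem 1. The tables have $O(nc)$ entries, each found in constant time, and Steps 1–3 take $O(c)$ time per item. ∎

## 6 Conclusion

The exact tolerance limits of a 0-1 knapsack problem with integer data follow from comparing the given solution with the two terms of (5). Two tables and one scan per item compute them in amortized time $O(c)$ per item. This proves the main result of [8] for every optimal solution and removes the factor $\log n$ from its running time.

The price is memory: Algorithm 1 stores $O(nc)$ numbers, whereas the tree of [8] can be traversed depth first with $O(c\log n)$ table entries. We make no claim about practical running times, or that $O(nc)$ is best possible. Seddighin and Seddighin [9] recently improved on Bellman's bound for KP itself on the word RAM, and it would be interesting to know whether their saving extends to all tolerance limits.

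## Appendix A – A Worked Example

The instance in Table 2 of [8] has $c=9$, weights $(2,3,6,7,5,9,4)$ and profits $(6,5,8,9,6,7,3)$. Packing items 1 and 4 is optimal, with $z^*=15$ and $r=0$. For $k=4$ we need the following entries.

| $d$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $F_3(d)$ | 0 | 0 | 6 | 6 | 6 | 11 | 11 | 11 | 14 | 14 |
| $G_5(d)$ | 0 | 0 | 0 | 0 | 3 | 6 | 6 | 6 | 6 | 9 |

Step 1 gives $h_4(9)=14$ and $h_4(2)=6$, so $P=8$. Step 2 compares ten sums with $z^*-p_4=6$.

| $(a,d)$ | (0,9) | (0,8) | (1,8) | (2,8) | (2,7) | (2,6) | (2,5) | (3,5) | (4,5) | (5,5) |
|---|---|---|---|---|---|---|---|---|---|---|
| $F_3(a)+G_5(d-a)$ | 9 | 6 | 6 | 12 | 12 | 9 | 6 | 6 | 6 | 11 |

The scan stops at $(5,4)$, so $W=4$. Item 4 thus has profit interval $[8,\infty)$ and weight interval $[5,7]$, in agreement with [8].
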